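# Nonsummable Thresholds Can Drive Event-Triggered Gradient-Tracking Forever along the Set of Minimizers

Claude

*Autonomous unpublished manuscript*

**SUMMARY** This paper asks whether the estimates of event-triggered gradient-tracking converge to a point. The known stationarity guarantee requires square-summable trigger thresholds. We show that this does not suffice for convergence, even with exact gradients and a convex quadratic global cost. We construct six agents with smooth nonconvex local costs and a common threshold $E_k$. For small step sizes, small and slowly decreasing thresholds, and an open set of initial points, their estimates travel along the set of minimizers at a speed proportional to $E_k$. They follow a prescribed smooth unit vector field to any given accuracy. If $\sum_kE_k=\infty$, the estimates can therefore diverge with quadratic local costs, or circle forever in a bounded region. Conversely, with exact gradients and a small step size, nonincreasing summable thresholds give convergence if the global cost satisfies the Polyak–Łojasiewicz inequality, or if it is analytic and the estimates are bounded.

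***key words:*** *distributed optimization, event-triggered communication, gradient-tracking, nonconvergence*

## 1. Introduction

Networks of agents are widely used to solve optimization problems whose data are stored in different places. Gradient-tracking is a standard tool for this purpose. Xin et al. analyzed its stochastic version for nonconvex costs [1]. Daneshmand et al. proved that its deterministic version converges to a single critical point under a Kurdyka–Łojasiewicz condition [2].

In event-triggered methods, an agent transmits a variable only when it has moved by a given threshold. Liu et al. proved convergence of a censored ADMM for convex problems with summable thresholds [3]. Carnevale et al. studied triggered gradient-tracking for strongly convex problems [4]. Zhai et al. bounded the time-averaged gradient of an event-triggered gossip method [5]. Ishikawa, Hayashi, and Takai proposed event-triggered stochastic gradient-tracking for nonconvex costs and bounded its time-averaged gradient for square-summable thresholds [6]. They describe this result as convergence of each estimate to a critical point.

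When critical points are not isolated, a small gradient does not imply that the estimates settle. For arbitrary additive errors, summability is plainly needed. Trigger errors, however, are generated by the algorithm itself and are reset at every transmission, so they might cancel. We know of no earlier result that decides this for the method of [6].

We show that they need not cancel. In a six-agent example with exact gradients, the trigger errors sustain an asymmetric oscillation across the set of minimizers, and each period moves the agents along this set. The local costs can prescribe the direction of motion while the global cost stays fixed. Hence the theorem of [6] cannot be strengthened to convergence, or even boundedness, of the estimates. A converse shows that the boundary lies at summability.

The closest phenomena that we know are the drifts along a manifold of minimizers caused by gradient noise [7] and by the period-two oscillation of normalized gradient descent [8]. The drift in [8] is quadratic in the oscillation amplitude and follows a gradient flow. Ours is linear in the amplitude and need not be a gradient flow. The converse adapts known Łojasiewicz arguments for perturbed gradient systems [9], [10]. The construction is the main contribution.

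Section 2 recalls the algorithm. Section 3 proves the converse, and Section 4 gives the construction. Section 5 presents two examples, and Section 6 concludes.

## 2. Event-Triggered Gradient-Tracking Method

We write $\|\cdot\|$ for the Euclidean or spectral norm. A group of $n$ agents minimizes $F=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^p$.

**Assumption 1:** Each $\nabla f_i$ is $\ell$-Lipschitz.

**Assumption 2:** The weight matrix $W$ is doubly stochastic, and $\lambda=\|W-\frac1n\mathbf 1\mathbf 1^{\mathsf T}\|<1$.

Throughout, gradients are exact, which is a special case of the oracle in [6]. Algorithm 1 of [6] then reads

$$
\begin{aligned}
v^i_{k+1}&=y^i_k+\nabla f_i(x^i_k)-\nabla f_i(x^i_{k-1}),\\
y^i_{k+1}&=v^i_{k+1}+\sum\nolimits_jW_{ij}(\tilde v^j_{k+1}-\tilde v^i_{k+1}),\\
u^i_{k+1}&=x^i_k-\alpha y^i_{k+1},\\
x^i_{k+1}&=u^i_{k+1}+\sum\nolimits_jW_{ij}(\tilde u^j_{k+1}-\tilde u^i_{k+1}).
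\end{aligned}\tag{1}
$$

If $\|u^i_{k+1}-\tilde u^i_k\|\ge E^i_u(k+1)$, agent $i$ transmits and sets $\tilde u^i_{k+1}=u^i_{k+1}$. Otherwise $\tilde u^i_{k+1}=\tilde u^i_k$. The same rule with threshold $E^i_v(k+1)$ defines $\tilde v^i_{k+1}$.

All agents start at a common point $x_0$, with $y^i_0=0$ and $\nabla f_i(x^i_{-1}):=0$. The initial stored values are not specified in [6]. We take $u^i_0=\tilde u^i_0=x_0$ and $\tilde v^i_0=0$.

A bar denotes an average over the agents. With $\bar g_k=\frac1n\sum_i\nabla f_i(x^i_k)$, double stochasticity gives

$$
\bar y_{k+1}=\bar g_k,\qquad \bar x_k=\bar u_k,\qquad \bar x_{k+1}=\bar x_k-\alpha\bar g_k.\tag{2}
$$

## 3. Convergence Analysis

In this section, a nonincreasing sequence $E_k$ bounds all thresholds at iteration $k$. The positive constants $c$ and $C$ do not depend on $k$.

Let $X_k$ and $Y_k$ be the norms of the stacked vectors $(x^i_k-\bar x_k)_i$ and $(y^i_{k+1}-\bar y_{k+1})_i$. We define

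$$
G_k=\|\nabla F(\bar x_k)\|,\quad N_k=X_k+\frac{1-\lambda}{8\ell}Y_k,\quad h_k=G_k+N_k,\quad \rho=\frac{1+\lambda}2 .
$$

**Lemma 1:** Suppose that $0<\alpha\le(1-\lambda)^2/(32\ell)$, and put $\Lambda_k=F(\bar x_k)+\frac{\alpha\ell^2}{n(1-\rho)}N_k^2$. Under Assumptions 1 and 2,

$$
N_{k+1}\le\rho N_k+(1-\rho)\big(\alpha\sqrt n\,G_k/4+CE_k\big),\tag{3}
$$

$$
\Lambda_{k+1}\le\Lambda_k-ch_k^2+CE_k^2 .\tag{4}
$$

*Proof :* We have $\|\bar g_k-\nabla F(\bar x_k)\|\le\ell X_k/\sqrt n$. By (1), the stacked increment of $x$ has norm at most

$$
Q_k=(2+\alpha\ell)X_k+\alpha Y_k+\alpha\sqrt n\,G_k+CE_k .
$$

Moreover, $X_{k+1}\le\lambda X_k+\alpha Y_k+CE_k$ and $Y_{k+1}\le\lambda Y_k+\ell Q_k+CE_k$. Combining these with the bound on $\alpha$ gives (3). By convexity of the square,

$$
N_{k+1}^2\le\rho N_k^2+(1-\rho)(\alpha^2nG_k^2/8+CE_k^2).
$$

Smoothness and (2) give $F(\bar x_{k+1})\le F(\bar x_k)-\frac\alpha2G_k^2+\frac{\alpha\ell^2}{2n}N_k^2$. A weighted sum of the last two inequalities yields (4). □

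We use the Łojasiewicz inequality in its uniform form [11, Lemma 6]. If $F$ is real-analytic and equals $F^*$ on a compact set of critical points, then $|F-F^*|^\vartheta\le C\|\nabla F\|$ near this set for some $\vartheta\in(1/2,1)$.

**Theorem 1:** Under the hypotheses of Lemma 1, the following hold.

(a) If $F^*=\inf F$ is finite and $F-F^*\le C\|\nabla F\|^2$, then
$$\sum_{k<K}\|\bar x_{k+1}-\bar x_k\|\le C\Big(1+\sum_{k<K}E_k\Big).$$
If also $\sum_kE_k<\infty$, all estimates converge to one minimizer.

(b) If $F$ is real-analytic, $\{\bar x_k\}$ is bounded, and $\sum_kE_k<\infty$, all estimates converge to one critical point.

*Proof :* Since $\|\bar x_{k+1}-\bar x_k\|\le Ch_k$ and $X_k\le h_k$, it suffices to bound $\sum_kh_k$.

(a) Smoothness gives $G_k^2\le2\ell(F(\bar x_k)-F^*)$, so $\Lambda_k-F^*$ is comparable to $h_k^2$. By (4),
$$\sqrt{\Lambda_{k+1}-F^*}\le(1-c)\sqrt{\Lambda_k-F^*}+CE_k .$$
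Summing over $k$ proves the claim.

(b) Let $B_k=C\sum_{j\ge k}E_j^2$, with $C$ from (4). Then $\Lambda_k+B_k$ decreases to a limit $F^*$, and $h_k\to0$. Every cluster point of $\bar x_k$ is therefore critical with value $F^*$.

Put $\Gamma_k=\Lambda_k+B_k-F^*$. For large $k$,
$$\Gamma_k-\Gamma_{k+1}\ge ch_k^2,\qquad \Gamma_k\le Ch_k^{1/\vartheta}+B_k .$$
Thus either $\Gamma_k\le2B_k$ or $\Gamma_{k+1}\le\Gamma_k-c\Gamma_k^{2\vartheta}$. Applying this alternative on $[K,2K)$ gives $\Gamma_{2K}\le2B_K+CK^{-1/(2\vartheta-1)}$. By the Cauchy–Schwarz inequality,

$$
\sum_{2K\le k<4K}h_k\le C\sqrt{KB_K}+CK^{-(1-\vartheta)/(2\vartheta-1)} .
$$

We sum this over $K=2^j$. The second term is summable. For the first, monotonicity of $E_k$ gives

$$
\sum_j\sqrt{2^jB_{2^j}}\le C\sum_j2^{j/2}\sum_{i\ge j}2^{i/2}E_{2^i}\le C\sum_i2^iE_{2^i}<\infty .\qquad\square
$$

## 4. Nonconvergence Analysis

We write $x=(a,b,w,z)\in\mathbb R\times\mathbb R^m\times\mathbb R^m\times\mathbb R$ and fix the global cost

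$$
F(x)=\tfrac12a^2+\tfrac1{20}\|b\|^2 .\tag{5}
$$

Its minimizers are the points with $a=0$ and $b=0$. The motion of $w$ will be prescribed by a vector field $V$.

**Assumption 3:** The field $V:\mathbb R^m\to\mathbb R^m$ is smooth and is bounded together with its first two derivatives. The open set $\mathcal U$ contains the origin, and $\|V(w)\|=1$ whenever $\operatorname{dist}(w,\mathcal U)\le1$.

Let $\chi(a,b)$ be a smooth compactly supported function that equals 1 on the unit ball. If $V$ is constant, we take $\chi\equiv1$ instead. For a small $\varepsilon>0$, define

$$
\begin{gathered}
\psi(x)=-\varepsilon\chi(a,b)\,a\langle V(w),b\rangle-\varepsilon\langle b,w\rangle,\\
f_1=f_2=f_3=f_4=\tfrac32\psi,\qquad f_5=3F-3\psi+z,\qquad f_6=3F-3\psi-z .
\end{gathered}\tag{6}
$$

These costs satisfy Assumption 1, and their average is $F$. The matrix $W$ is symmetric, with nonzero entries

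$$
W_{ii}=\tfrac56,\quad W_{i5}=W_{i6}=\tfrac1{12}\quad(i\le4),\qquad W_{55}=W_{66}=\tfrac1{12},\quad W_{56}=\tfrac7{12}.\tag{7}
$$

Its eigenvalues are $1,\frac56,\frac12,-\frac12$, so Assumption 2 holds. All agents use the same thresholds, subject to a small parameter $\eta>0$.

**Assumption 4:** For all $i$ and $k$, $E^i_u(k)=E_k>0$ and $E^i_v(k)=E'_k\in[0,E_k]$. Moreover,
$$\alpha\le\eta,\qquad E_0\le\eta\alpha,\qquad(1-\eta\alpha)E_k\le E_{k+1}\le E_k .$$

The mechanism is as follows. Agents 5 and 6 oscillate in the coordinate $z$, which makes them transmit $u$ frequently. Agents 1–4 transmit $u$ rarely, and the last value they sent anchors the network. We first analyze a limit model of this behavior and then show that (1) follows it.

In the limit model, $V$ is a fixed unit vector. An *anchor* $s=(s_a,s_b)$ stays constant while an error $e=(e_a,e_b,e_w)$ evolves by

$$
\dot e_a=-s_a+\varepsilon\langle V,e_b\rangle,\qquad \dot e_b=-\tfrac1{10}s_b+\varepsilon Ve_a+\varepsilon e_w,\qquad \dot e_w=\varepsilon e_b .\tag{8}
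$$

This *flight* ends when $\|e\|$ first equals 1. The final error is called the *jump* $J$. We add $(J_a,J_b)$ to the anchor and restart from $e=-J/2$.

The *state* after a flight consists of the new anchor and the jump. A *cycle* is two consecutive flights, starting from a state with $J_a>0$. Let $\Pi$ be the map of states over one cycle, and put
$$a^*=\tfrac12\big(1-\sqrt{29/31}\big).$$

The next lemma shows that the limit model has an attracting cycle with nonzero net displacement.

**Lemma 2:** For every sufficiently small $\varepsilon$, there are compact sets of states $\mathcal C_V$ and continuous functions $L_V\ge0$, both depending continuously on $V$, with the following properties.

(a) Near $\mathcal C_V$, both flights of a cycle end transversally in bounded time, and their anchors have norm at most $1.1$. The map $\Pi$ sends $\mathcal C_V$ into its interior. On $\mathcal C_V$, $L_V\circ\Pi\le\rho_0L_V$ for some $\rho_0<1$.

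(b) $L_V$ vanishes at exactly one state. The cycle from this state has duration $S_\varepsilon$, and the $w$-components of its two jumps add up to $\varepsilon^2\Omega_\varepsilon V$. As $\varepsilon\to0$, we have $S_\varepsilon\to31$ and $\Omega_\varepsilon\to\sqrt{899}/36$.

(c) The flight with $s=(a^*-1,0)$ and $e(0)=0$ ends transversally in the interior of $\mathcal C_V$.

*Proof :* Put $\mu=\varepsilon^2$, $s_b=\varepsilon\sigma$, $e_b=\varepsilon\beta$, and $e_w=\varepsilon^2\omega$. Then (8) becomes

$$
\dot e_a=-s_a+\mu\langle V,\beta\rangle,\qquad\dot\beta=-\tfrac1{10}\sigma+Ve_a+\mu\omega,\qquad\dot\omega=\beta,
$$

and a flight ends when $e_a^2+\mu\|\beta\|^2+\mu^2\|\omega\|^2=1$.

We describe a state by $a=s_a$ and $q=(\sigma,\beta,\omega)$, where $\beta$ and $\omega$ now refer to the last jump. The flights are transversal at $\mu=0$. Hence $(a',q')=\Pi(a,q)$ is smooth in $(a,q,\mu)$ for $a$ near $a^*$, $q$ in any fixed ball, and $\mu$ small.

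*Step 1: the case $\mu=0$.* The two flights have anchors $s_a=a$ and $s_a=a-1$, and durations

$$
T_1=\frac1{2a},\qquad T_2=\frac1{2(1-a)} .
$$

Put $S=T_1+T_2$, so that $T_1T_2=S/2$. The function $S(a)$ has negative derivative on $(0,1/2)$, and $S(a^*)=31$.

In a flight of duration $T$, we have $e_a(t)=\varsigma(1+t/T)/2$, with $\varsigma=-1$ in the first flight and $\varsigma=1$ in the second. Integration gives

$$
\begin{aligned}
\beta^+&=-\tfrac12\beta-\tfrac T{10}\sigma+\tfrac34\varsigma TV,\qquad\sigma^+=\sigma+\beta^+,\\
\omega^+&=-\tfrac12\omega+\tfrac T2\big(\beta^+-\tfrac12\beta\big)-\tfrac1{24}\varsigma T^2V .
\end{aligned}\tag{9}
$$

Thus $a'=a$, and $q\mapsto q'$ is affine. Its linear part is block triangular. The $\omega$-block is $1/4$. The $(\sigma,\beta)$-block is a $2\times2$ matrix acting on each coordinate, with determinant $1/4$ and trace $\frac54-\frac9{200}S$. At $S=31$ the trace is $-0.145$, so the spectral radius is $1/2$.

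We next compute the fixed point in $q$. Let the subscripts 1 and 2 refer to the two jumps. The condition $\sigma'=\sigma$ gives $\beta_1=-\beta_2$. Divide the two equations for $\beta^+$ by $T_1$ and $T_2$, and subtract them. Since $1/T_1+1/T_2=2$, we obtain $\beta_2=\frac53V$. Then (9) yields

$$
\omega_1=-\tfrac12\omega_2-\tfrac{30T_1-T_1^2}{24}V,\qquad\omega_2=-\tfrac12\omega_1+\tfrac{30T_2-T_2^2}{24}V .
$$

Using $T_1^2+T_2^2=S^2-S$, we get

$$
\omega_1+\omega_2=\frac{(T_1-T_2)(S-30)}{36}V,\qquad\omega_1-\omega_2=\frac{S(S-31)}{12}V .\tag{10}
$$

*Step 2: the slow change of $a$.* By Step 1, there is a norm $\|\cdot\|_*$, invariant under rotations of $\mathbb R^m$, with the following property. For $a$ in a small interval $I$ around $a^*$ and for small $\mu$, the map $q\mapsto q'$ has Lipschitz constant at most $0.7$ on a large fixed ball. Its fixed point $q^*(a,\mu)$ is smooth. By uniqueness and orthogonal symmetry, the three components of $q^*$ are multiples of $V$.

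The two jumps have unit length, and their $a$-components have opposite signs. Also $\beta_1+\beta_2=\sigma'-\sigma$. This gives the exact identity

$$
a'-a=\frac{\mu\langle\sigma'-\sigma,\beta_1-\beta_2\rangle+\mu^2(\|\omega_1\|^2-\|\omega_2\|^2)}{|J_{a,1}|+|J_{a,2}|}.\tag{11}
$$

The first term vanishes at $q=q^*$. With $Z=q-q^*(a,\mu)$, it follows that

$$
a'-a=\mu^2M(a,\mu)+O(\mu\|Z\|_*),
$$

where $M$ is smooth. By (10),

$$
M(a,0)=\frac{(T_1-T_2)\,S\,(S-30)(S-31)}{864}.
$$

This function has a simple zero at $a^*$, with negative derivative. After shrinking $I$, the function $M(\cdot,\mu)$ has a zero $a_\mu=a^*+O(\mu)$, and $\partial_aM\le-c_1<0$ on $I$.

*Step 3: attraction.* Put $A=a-a_\mu$. We have $\|Z'\|_*\le0.7\|Z\|_*+O(|a'-a|)$. Hence, for some $C_1$ and all small $\mu$,

$$
|A'|\le(1-c_1\mu^2)|A|+C_1\mu\|Z\|_*,\qquad\|Z'\|_*\le0.8\|Z\|_*+C_1\mu^2|A| .
$$

Therefore $L_V=|A|+10C_1\mu\|Z\|_*$ contracts by the factor $\rho_0=1-c_1\mu^2/2$.

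Let $\mathcal C_V=\{L_V\le\delta_0,\ \|Z\|_*\le r_0\}$, where $\delta_0$ is small enough that $a\in I$ on this set. The last display proves (a).

The flight in (c) ends with $A=O(\mu)$ and with $Z$ bounded independently of $\mu$. Choosing $r_0$, and the ball in Step 2, large enough before choosing $\mu$ proves (c).

Finally, (b) follows from (10) at $S=31$, where $T_1-T_2=\sqrt{S^2-2S}=\sqrt{899}$. □

We now fix such an $\varepsilon$ and return to (1). Below, the constants in $O(\cdot)$ do not depend on $k$, $\alpha$, or the thresholds, and $o(1)$ tends to zero uniformly as $\eta\to0$. The $(a,b,w)$-part of $x_0$ is assumed to have norm at most $2E_0$.

By symmetry, agents 1–4 have identical variables, and their $z$-coordinate stays at its initial value $z_0$. Agents 5 and 6 are mirror images of each other about $z=z_0$, so they always transmit simultaneously. From now on, vectors denote only their $(a,b,w)$-parts, and $z$ is treated separately. Define

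$$
s_k=\tilde u^1_k,\qquad D_k=s_k-u^5_k,\qquad R_k=s_k-\tilde u^5_k,\qquad e_k=\tfrac32(\bar x_k-s_k).
$$

Equations (1), (2), (6), and (7) give

$$
\begin{gathered}
u^1_k-s_k=e_k+\tfrac12D_k,\qquad x^1_k=u^1_k-\tfrac16R_k,\qquad x^5_k=u^5_k+\tfrac13R_k,\\
\bar g_k=\nabla F(x^5_k)+\nabla\psi(x^1_k)-\nabla\psi(x^5_k).
\end{gathered}\tag{12}
$$

If agent 1 does not transmit $u$ at iteration $k+1$, then

$$
e_{k+1}=e_k-\tfrac32\alpha\bar g_k,\qquad D_{k+1}=D_k-\tfrac13R_k+\alpha y^5_{k+1}.\tag{13}
$$

In this case $R_{k+1}=D_{k+1}$ if agent 5 transmits $u$, and $R_{k+1}=R_k$ otherwise. If agent 1 does transmit, with jump $J=s_{k+1}-s_k$, then $J$ is further added to $D$ and $R$, and $\frac32J$ is subtracted from $e$.

We call a run *regular up to $k$* if, for all $j\le k$:

- $\|R_j\|\le1.01E_j$;
- $D_j$, $s_j-s_{j-1}$, and the $(a,b)$-part of $s_j$ have norm at most $2E_j$ (with $s_{-1}=s_0$).

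**Lemma 3:** Let Assumption 4 hold with $\eta$ small, and let the run be regular up to $k$. Then $\|y^1_{k+1}\|+\|y^5_{k+1}\|=O(E_k)$. Moreover, agent 5 transmits $u$ at least once in any three consecutive iterations up to $k+1$.

*Proof :* The trigger rule gives $\|u^1_j-s_j\|\le E_j$. By regularity and (12), both $\bar g_j$ and the increments of the local gradients are $O(E_j)$. This includes the first increment, because $\nabla F$ and $\nabla\psi$ vanish at the origin. By (1) and (7),

$$
\|y^1_{j+1}-y^5_{j+1}\|\le\tfrac12\|y^1_j-y^5_j\|+O(E_j).
$$

Since $E_j$ decreases slowly and $\bar y_{j+1}=\bar g_j$, the first claim follows.

We turn to the $z$-components. That of $y^5_j$ is $(-1/2)^j+O(E_j)$ for $j\ge1$, by (1) and (7). Hence that of $-\alpha y^5_j$ is

$$
\phi_j=-\alpha(-1/2)^j+O(\alpha E_j).
$$

Let $z_0+d_j$ be the $z$-component of $\tilde u^5_j$. If agent 5 last transmitted at iteration $j$, then the $z$-component of the error it tests $i$ iterations later is

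$$
-\tfrac32i\,d_j+\phi_{j+1}+\dots+\phi_{j+i}.\tag{14}
$$

A transmission adds this quantity to $d_j$.

Let $k_1$ be the largest integer such that $\alpha j2^{-j}\ge E_j$ for all $1\le j\le k_1$. It is finite, and $k_1\ge100$ for small $\eta$. As long as agent 5 transmits at every iteration,
$$d_j=-\alpha j(-1/2)^j+O(\alpha E_j).$$
These values alternate in sign and give $|d_j-d_{j-1}|\ge E_j$ for $j\le k_1$. So agent 5 does transmit at every $j\le k_1$, and $|d_{k_1}|\ge E_{k_1}/4$. For $j>k_1$, maximality of $k_1$ gives $|\phi_j|\le E_j/50$.

We show by induction that $|d_j|\ge E_j/4$ at each transmission time $j\ge k_1$. Under this bound, (14) has modulus at least $(\frac98-\frac3{50})E_j>E_j$ for $i=3$. The next transmission therefore occurs after $i\le3$ iterations.

- If $i\in\{2,3\}$, then $|d_{j+i}|\ge2|d_j|-\frac3{50}E_j\ge E_j/4$.
- If $i=1$, the $(a,b,w)$-part of the tested error is $R_j/3+O(\alpha E_j)$, whose norm is at most $0.34E_{j+1}$. So (14) has modulus at least $0.94E_{j+1}$. Hence $\frac32|d_j|\ge0.92E_{j+1}$, and $|d_{j+1}|\ge\frac12|d_j|-0.02E_{j+1}\ge E_{j+1}/4$.

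This completes the induction. □

Let $\tau$ be an iteration at which agent 1 transmits $u$, with jump $J$. The *normalized state* at $\tau$ consists of the $(a,b)$-part of $s_\tau/E_\tau$ and the unit vector $J/\|J\|$. We also allow $\tau=0$, with $J=0$ and initial error zero. In either case, the limit model uses the value of $V$ at the $w$-part of $s_\tau$.

The next lemma compares one interval between transmissions with one flight.

**Lemma 4:** Let Assumption 4 hold with $\eta$ small. Suppose that the run is regular up to $\tau$, and that

$$
D_\tau=J+O(\alpha E_\tau),\qquad R_\tau=J+O(\alpha E_\tau),\qquad\|J\|=(1+o(1))E_\tau\ \text{ if }\tau>0 .\tag{15}
$$

Suppose also that $V$ is a unit vector at $s_\tau$, and that the normalized state lies in a small fixed compact neighborhood of the starting states of the flights in Lemma 2. Let its flight have duration $T$ and jump $e(T)$. Then the next transmission of $u$ by agent 1 occurs at an iteration $\tau'$ with

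$$
\tfrac32\alpha(\tau'-\tau)=T+o(1),\qquad s_{\tau'}-s_\tau=E_\tau\big(e(T)+o(1)\big).
$$

The run is regular up to $\tau'$, and (15) holds at $\tau'$ with uniform constants.

*Proof :* We consider iterations $k\ge\tau$ before the next transmission, with $t=\frac32\alpha(k-\tau)\le T+1$. In this range $E_k=(1-o(1))E_\tau$. Write $E=E_\tau$.

By Lemma 3 and (13), $i$ iterations after a transmission of agent 5, the vector $D$ has been multiplied by $1-i/3$, up to $O(\alpha E)$. Here $i\le3$. By (15), the same holds starting from $\tau$. Thus the factors between successive transmissions of agent 5 lie in $[0,2/3]$, and

$$
D_k=\pi_kJ+O(\alpha E),\qquad R_k=\pi'_kJ+O(\alpha E),\tag{16}
$$

where $\pi_k,\pi'_k\in[0,1]$ decay geometrically in $k-\tau$. The errors inherited from (15) decay at the same rate. In particular, regularity is preserved at each step, so Lemma 3 continues to apply.

Let $H=\nabla^2F$, and let $\Psi$ be the Hessian of $\psi$ at $(0,0,w)$, where $w$ is the $w$-part of $s_\tau$. From (12),

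$$
\bar g_k=Hs_\tau+\Psi e_k+O(\|D_k\|+\|R_k\|+E^2).
$$

Equation (8) is exactly $\dot e=-Hs-\Psi e$. By (16), the remainders, multiplied by $\alpha$ and summed over our range, total $O(\alpha+E)E$. Also $e_\tau=-D_\tau/2$. So (13) is a perturbed Euler scheme for (8), and Gronwall's inequality gives $e_k/E=e(t)+o(1)$.

Agent 1 tests the error $e_k+D_k/2$. For $t$ below a small constant $t_0$, this error equals $-(1-\pi_k)J/2+(O(t_0)+o(1))E$, so no transmission occurs. For $t\ge t_0$, it equals $E(e(t)+o(1))$.

The flight stays inside the unit ball before time $T$ and leaves it transversally at $T$. By compactness, this gives the stated time and jump, uniformly. Just before the jump, $D$ and $R$ are $O(\alpha E)$ by (16). This proves (15) and regularity at $\tau'$. □

We can now state the main result. Let $w^i_k$ denote the $w$-component of $x^i_k$.

**Theorem 2:** Under Assumption 3, there are $\varepsilon,c,\varrho>0$ such that, for every $\delta>0$, there are $\eta,C>0$ with the following property.

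Run (1) on the problem (5)–(7) under Assumption 4. Let the $(a,b,w)$-part of $x_0$ lie within distance $\varrho E_0$ of $((a^*-1)E_0,0,0)$, and let $z_0$ be arbitrary. Put

$$
\theta_k=c\,\alpha\sum_{j<k}E_j .
$$

Then there is a piecewise linear curve $\varphi$ in $\mathbb R^m$ with $\|\varphi(0)\|\le CE_0$ such that, for as long as $\varphi$ remains in $\mathcal U$,

$$
\|\varphi'(\theta)-V(\varphi(\theta))\|\le\delta\quad\text{for almost every }\theta,\tag{17}
$$

$$
\|\nabla F(x^i_k)\|+\|w^i_k-\varphi(\theta_k)\|\le CE_k\quad\text{for all }i\text{ and }k.\tag{18}
$$

*Proof :* Take $\varepsilon$ from Lemma 2, and set $c=3\varepsilon^2\Omega_\varepsilon/(2S_\varepsilon)>0$.

At $\tau=0$, (15) holds with $D_0=R_0=0$. For small $\varrho$ and $\eta$, Lemmas 2(c) and 4 show that the first transmission of $u$ by agent 1 produces a normalized state in $\mathcal C_V$. Call this iteration $\tau_0$, and let $\tau_1,\tau_2,\dots$ be every second such transmission after it.

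Between $\tau_j$ and $\tau_{j+1}$, the threshold changes by a factor $1-o(1)$, and $V$ changes by $O(E_0)=o(1)$. Two applications of Lemma 4 show that the normalized state at $\tau_{j+1}$ is within $o(1)$ of the image under $\Pi$ of the state at $\tau_j$.

By Lemma 2(a) and induction, the states remain in $\mathcal C_V$ and the run remains regular. The values $L_j$ of $L_V$ at these states satisfy

$$
L_{j+1}\le\rho_0L_j+o(1).
$$

Given $\delta_1>0$, there is therefore an index $j_0$, independent of $\eta$, such that $L_j\le\delta_1$ for all $j\ge j_0$ when $\eta$ is small.

Let $\hat w_j$ be the $w$-part of $s_{\tau_j}$. Lemma 2(b), continuity, and Lemma 4 give, for $j\ge j_0$,

$$
\hat w_{j+1}-\hat w_j\approx\varepsilon^2\Omega_\varepsilon E_{\tau_j}V(\hat w_j),\qquad\theta_{\tau_{j+1}}-\theta_{\tau_j}\approx\tfrac23cS_\varepsilon E_{\tau_j}=\varepsilon^2\Omega_\varepsilon E_{\tau_j}.
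$$

The relative errors are arbitrarily small once $\delta_1$, and then $\eta$, are small.

Let $\varphi$ interpolate the points $(\theta_{\tau_j},\hat w_j)$ for $j\ge j_0$, and extend it backward to $\theta=0$ with velocity $V(0)$. Every linear piece has length $O(E_0)$, so (17) follows.

The first $j_0$ cycles move the anchor by $O(j_0E_0)$, and $E_k=(1-o(1))E_0$ during them. In every cycle, all agents are within $O(E_k)$ of the anchor, whose $(a,b)$-part is $O(E_k)$. This gives (18) and the bound on $\varphi(0)$. Finally, while $\varphi$ is in $\mathcal U$, the anchors are within distance 1 of $\mathcal U$. So $V$ is a unit vector wherever we used it. □

## 5. Examples

Fix a small step size $\alpha$, and give every agent the thresholds

$$
E^i_u(k)=E^i_v(k)=E_k=\frac{\gamma}{(k+k_0)^\kappa},\qquad\gamma>0,\ \kappa>0 .\tag{19}
$$

Assumption 4 holds for all large $k_0$. For $\kappa>1/2$, the step-size and threshold conditions of [6, Theorem 1] hold as well. In both examples, we use the initial points of Theorem 2 and take $\delta\le0.1$. Then $\nabla F(x^i_k)\to0$ by (18), and the agents reach consensus by (3).

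**Example 1 (divergence with quadratic costs).** Let $m=1$, $V\equiv1$, and $\mathcal U=\mathbb R$. All local costs are then polynomials of degree two on $\mathbb R^4$. Theorem 2 gives

$$
\Big|w^i_k-c\alpha\sum_{j<k}E_j\Big|\le\delta c\alpha\sum_{j<k}E_j+O(E_0).
$$

Every estimate grows like $k^{1-\kappa}$ if $\kappa<1$, and like $\log k$ if $\kappa=1$. For $\kappa>1$, or for zero thresholds, Theorem 1(a) gives convergence on the same problem.

More generally, under Assumption 4, these runs converge if and only if $\sum_kE_k<\infty$. The example also shows that the path-length bound in Theorem 1(a) has the optimal order in $\sum_{k<K}E_k$.

**Example 2 (bounded estimates without a limit).** Let $m=2$. Let $r$ be the distance from $w$ to the point $(4,0)$, and let $\mathbf e_r$ and $\mathbf e_\perp$ be the corresponding radial and tangential unit vectors. Take $\mathcal U=\{3<r<5\}$, and let $V$ be a smooth compactly supported field with

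$$
V=\cos(r-4)\,\mathbf e_\perp-\sin(r-4)\,\mathbf e_r\qquad(2\le r\le6).
$$

Since $\sin2\delta>\delta$, (17) keeps $\varphi$ in the annulus $|r-4|\le2\delta$, provided that $k_0$ is large. Its angular velocity there exceeds $0.2$.

For $\kappa\le1$, we have $\theta_k\to\infty$. The estimates are then bounded and wind around the annulus infinitely often. Thus summability in Theorem 1(b) cannot be replaced by square-summability.

## 6. Conclusion

We showed that event-triggered gradient-tracking can move indefinitely along the minimizers of a convex quadratic cost, in a direction prescribed by the local costs. The distance traveled is proportional to the sum of the thresholds. For the power laws (19), convergence under the hypotheses of Theorem 1 holds when $\kappa>1$ and can fail for every $\kappa\le1$. The range $1/2<\kappa\le1$ allowed in [6] therefore guarantees stationarity but not convergence of the estimates.

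The construction uses exact gradients, nonconvex local costs, and exact symmetries of one six-agent network. Whether a drift of the same order survives independent gradient noise or generic perturbations of the weights remains open.
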